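\documentclass[twoside,onecolumn,10pt]{article}
\usepackage{latexsym,amssymb,amsmath,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{{\mathscr R}}
\newcommand{\LL}{{\cal L}}
\newcommand{\lem}{\leqslant^{-}}
\newcommand{\leL}{\leqslant^{\rm L}}
\newcommand{\muL}{\mu^{\rm L}}
\newcommand{\ep}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newenvironment{proof}{\noindent{\bf Proof}\ \,}{\qquad$\Box$\medskip}

\begin{document}

\begin{center}
{\Large The matrix inequalities $\sum B_iX_iB_i^{*}\lem A$ and $\sum B_iX_iB_i^{*}\leL A$ for nonnegative definite $A$: sharp rank bounds and NP-hardness}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract.} Let $A$ be a nonnegative definite matrix of order $m$. Let $\mu$, $\muL$ and $\mu^-$ be the minimal ranks of $A-\sum_{i=1}^kB_iX_iB_i^*$ over Hermitian $X_i$ when the sum is, respectively, unconstrained, below $A$ in the L\"owner ordering, and below $A$ in the minus ordering. For $k=1$ the two orderings are known to give the same shorted matrix, so that $\muL=\mu^-$. We determine how much of this agreement survives for $k\geqslant2$. Writing $\delta=\sum{\rm rank}(B_i)-{\rm rank}[B_1,\dots,B_k]$, we prove
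$$
\mu\leqslant\muL\leqslant\mu^-\leqslant(k-1)\mu+(k-2)\delta .
$$
For all $k\geqslant3$, $\mu\geqslant1$ and $\delta\geqslant0$, the last bound is attained by a positive definite $A$ with $\muL=\mu$. We then exhibit a three-term expression for which $\muL$ has a closed form, whereas $\mu^-$ is NP-hard to approximate within an additive error $m^{1-\gamma}$ for any fixed $0<\gamma<1$, even if $A$ is positive definite and $\muL=1$. The proof also shows that finding the least degree of a Blaschke product with prescribed boundary values is NP-hard.

\medskip
\noindent{\bf Mathematics Subject Classifications:} 15A03; 15A24; 15B57; 30E05; 68Q17

\medskip
\noindent{\bf Keywords:} Minus partial ordering; L\"owner partial ordering; shorted matrix; minimal rank; L\"owner matrix; Riccati equation; NP-hardness
}

\section{Introduction}

We write $\mathbb C^{m\times n}$ for the complex $m\times n$ matrices and $\mathbb C^m_{\rm H}$ for the Hermitian matrices of order $m$. The conjugate transpose, Moore--Penrose inverse, rank and range of $A$ are $A^*$, $A^\dag$, $r(A)$ and $\R(A)$. A Hermitian $A$ has $i_+(A)$ positive and $i_-(A)$ negative eigenvalues. The imaginary unit is ${\rm i}$, the standard unit vectors are ${\bf e}_j$, and $\|\cdot\|$ is the spectral norm.

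\begin{definition}{\rm
Let $A,Z\in\mathbb C^m_{\rm H}$.
\begin{enumerate}
\item[(a)] In the minus partial ordering, $Z\lem A$ means $r(A-Z)=r(A)-r(Z)$.
\item[(b)] In the L\"owner partial ordering, $Z\leL A$ means that $A-Z$ is nonnegative definite.
\end{enumerate}}
\end{definition}

Given $A\in\mathbb C^m_{\rm H}$ and $B_i\in\mathbb C^{m\times n_i}$, we study the inequalities
\begin{align}
B_1X_1B_1^*+\dots+B_kX_kB_k^*&\lem A,\label{11}\\
B_1X_1B_1^*+\dots+B_kX_kB_k^*&\leL A\label{12}
\end{align}
in the unknowns $X_i\in\mathbb C^{n_i}_{\rm H}$. Let $\LL$ be the real vector space of all left-hand sides, and put
\begin{align*}
\mu(A)&=\min\{\,r(A-Z)\mid Z\in\LL\,\},\\
\muL(A)&=\min\{\,r(A-Z)\mid Z\in\LL,\ Z\leL A\,\},\\
\mu^-(A)&=\min\{\,r(A-Z)\mid Z\in\LL,\ Z\lem A\,\},\\
\delta&=r(B_1)+\dots+r(B_k)-r[\,B_1,\dots,B_k\,].
\end{align*}
The number $\muL(A)$ is defined whenever (\ref{12}) is solvable, in particular for nonnegative definite $A$.

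Tian \cite{T} solved both inequalities for $k=1$. He proved that, if (\ref{12}) is solvable, the shorted matrix of $A$ in the L\"owner ordering \cite{An,AT} is also its shorted matrix in the minus ordering \cite{Mi}. Consequently
\begin{equation}
\mu^-(A)=\muL(A)=r[\,A,\,B_1\,]-r(B_1)\qquad(k=1).\label{13}
\end{equation}
Related one-term results are in \cite{CGM,Mi,TC}. For $k\geqslant2$ a greatest solution need not exist, but the minimal ranks still make sense. Our question is how far (\ref{13}) extends. For nonnegative definite $A$ we obtain the following answers.
\begin{enumerate}
\item[(I)] For every $k\geqslant2$,
\begin{equation}
0\leqslant\mu^-(A)-\mu(A)\leqslant(k-2)\min\Big\{\,\mu(A)+\delta,\ \frac{m-\mu(A)}{k-1}\,\Big\}.\label{14}
\end{equation}
For $k\geqslant3$ and any prescribed $\mu(A)\geqslant1$ and $\delta\geqslant0$, both upper bounds are attained by a positive definite $A$ with $\muL(A)=\mu(A)$. Thus three terms already allow $\muL(A)=1$ and $\mu^-(A)=(m+1)/2$.
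\item[(II)] For the three coefficient matrices in (\ref{41}), $\muL(A)$ is given by one inertia computation. For the same coefficients and any fixed $0<\gamma<1$, it is NP-hard to find $\mu^-(A)$ within $\pm m^{1-\gamma}$, even among rational positive definite $A$ with $\muL(A)=1$. Unless ${\rm P}={\rm NP}$, this rules out any three-term formula for $\mu^-(A)$ that can be evaluated in polynomial time.
\end{enumerate}

Liu and Tian \cite{LT} found a closed formula for the unconstrained minimum $\mu(A)$ when $k=2$. Rank minimization over general affine spaces is NP-hard \cite{BFS}. The closest hardness result that we know is due to Tun\c cel, Vavasis and Xu \cite{TVX}. They treat the real L\"owner problem in which $\LL$ consists of the diagonal matrices, so that $k=m$. In (II) the number of terms is three, and the L\"owner problem is easy.

Section 2 collects the tools. Section 3 proves (I). Section 4 analyses the three-term expression used in (II), and Section 5 proves (II) together with its consequence for Blaschke products.

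\section{Preliminary results}

\begin{lemma}\label{L21}
Let $A,Z\in\mathbb C^m_{\rm H}$.
\begin{enumerate}
\item[{\rm(a)}] {\rm\cite{MS}} $Z\lem A$ if and only if $\R(Z)\subseteq\R(A)$ and $ZA^\dag Z=Z$.
\item[{\rm(b)}] If $0\leL A$ and $Z\lem A$, then $0\leL Z\leL A$.
\item[{\rm(c)}] If $\R(F)\subseteq\R(A)$ and $F^*A^\dag F=I_c$, then $r(FF^*)=c$, $FF^*\lem A$ and $A-FF^*\lem A$.
\end{enumerate}
\end{lemma}

Parts (b) and (c) follow from (a), since $Z\lem A$ is equivalent to $A-Z\lem A$. For nonnegative definite $A$ we shall also use
$$
\mu^+(A)=\min\{\,r(A-Z)\mid Z\in\LL,\ 0\leL Z\leL A\,\}.
$$
Lemma \ref{L21}(b) gives
\begin{equation}
\mu(A)\leqslant\muL(A)\leqslant\mu^+(A)\leqslant\mu^-(A).\label{21}
\end{equation}

The next lemma is a special case of the existence theorem for the algebraic Riccati equation of linear-quadratic control.

\begin{lemma}[\cite{LR}]\label{L22}
If $\Sigma,Q\in\mathbb C^c_{\rm H}$ are positive definite and $M\in\mathbb C^{c\times c}$, then $K\Sigma K+KM+M^*K=Q$ has a solution $K\in\mathbb C^c_{\rm H}$.
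\end{lemma}

Finally, we need the classical link between L\"owner matrices and rational interpolation \cite{AA,Lo}. Take distinct real nodes $d_1,\dots,d_n$ and values $w_1,\dots,w_n\in\mathbb R\cup\{\infty\}$. Define $\alpha,\beta\in\mathbb R^n$ by $(\alpha_i,\beta_i)=(w_i,1)$ if $w_i$ is finite and $(\alpha_i,\beta_i)=(-1,0)$ otherwise. Put $D=\diag(d_1,\dots,d_n)$ and
\begin{equation}
\Lambda_{il}=\frac{\alpha_i\beta_l-\beta_i\alpha_l}{d_i-d_l}\quad(i\ne l),\qquad\Lambda_{ii}=0.\label{22}
\end{equation}
The matrix $\Lambda$ is real symmetric and satisfies
\begin{equation}
D\Lambda-\Lambda D=\alpha\beta^*-\beta\alpha^*.\label{23}
\end{equation}
A real rational Pick function is a function
\begin{equation}
f(x)=\kappa+\rho_0x+\sum_{h=1}^q\frac{\rho_h}{\pi_h-x},\label{24}
\end{equation}
where $\kappa\in\mathbb R$, $\rho_0\geqslant0$, $\rho_1,\dots,\rho_q>0$, and the $\pi_h$ are distinct real numbers. Its degree is $q$ if $\rho_0=0$ and $q+1$ otherwise.

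\begin{lemma}\label{L23}
Suppose that $f$ in {\rm(\ref{24})} satisfies $f(d_i)=w_i$ for all $i$. Then there is a nonnegative definite $P$ with $r(P)\leqslant\deg f$ that agrees with $\Lambda$ off the diagonal. Its diagonal entries are $P_{ii}=f'(d_i)$ if $w_i$ is finite, and $P_{ii}=1/\rho_h$ if $d_i=\pi_h$.
\end{lemma}

\begin{proof}
Take $P=FF^*$, where the columns of $F$ are indexed by $0,\dots,q$. If $w_i$ is finite, let $F_{i0}=\sqrt{\rho_0}$ and $F_{ih}=\sqrt{\rho_h}/(d_i-\pi_h)$ for $h\geqslant1$. If $d_i=\pi_h$, let $F_{ih}=1/\sqrt{\rho_h}$ be the only nonzero entry of row $i$. The assertions follow from (\ref{22}) and the identity
$(f(x)-f(y))/(x-y)=\rho_0+\sum_h\rho_h(x-\pi_h)^{-1}(y-\pi_h)^{-1}$.
\end{proof}

\section{Sharp bounds for the minimal rank under $\sum B_iX_iB_i^*\lem A$}

\begin{theorem}\label{T31}
Let $A\in\mathbb C^m_{\rm H}$ be nonnegative definite and let $k\geqslant2$. Then
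\begin{align}
\mu^-(A)&\leqslant(k-1)\mu(A)+(k-2)\delta,\label{31}\\
\mu^-(A)&\leqslant\mu(A)+\frac{k-2}{k-1}\,(m-\mu(A)).\label{32}
\end{align}
\end{theorem}

\begin{proof}
Let $s=\mu(A)$. Factoring a remainder of rank $s$ and each of the corresponding $k$ terms gives
$$
A=C_0J_0C_0^*+C_1J_1C_1^*+\dots+C_kJ_kC_k^*.
$$
Here $C_i$ has full column rank $c_i\geqslant0$, $J_i$ is Hermitian and nonsingular, $c_0=s$, and $\R(C_i)\subseteq\R(B_i)$ for $i\geqslant1$. Renumber so that $c_k=\max\{c_1,\dots,c_k\}$, and put
$$
C=[\,C_0,\dots,C_k\,],\qquad c=c_0+\dots+c_k,\qquad\nu=c-r(C).
$$
The null space of $[\,C_1,\dots,C_k\,]$ embeds in that of the summation map $\R(B_1)\times\dots\times\R(B_k)\to\mathbb C^m$, which has dimension $\delta$. Hence
\begin{equation}
\nu\leqslant s+\delta.\label{33}
\end{equation}

For $1\leqslant i<k$ let
$$
{\cal Y}_i=\{\,y\in\mathbb C^m\mid C_j^*y=0\ \text{ for all } j\in\{0,\dots,k\}\setminus\{i\}\,\},\qquad{\cal S}_i=A{\cal Y}_i .
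$$
On ${\cal Y}_i$ we have $Ay=C_iJ_iC_i^*y$, so ${\cal S}_i\subseteq\R(A)\cap\R(C_i)$. The space $C^*{\cal Y}_i$ is the intersection of the $i$th coordinate block of $\mathbb C^c$ with $\R(C^*)$, and $\R(C^*)$ has codimension $\nu$. Since $C_iJ_i$ is injective,
\begin{equation}
\dim{\cal S}_i\geqslant c_i-\nu\qquad(1\leqslant i<k).\label{34}
\end{equation}
For the last term take ${\cal S}_k=\R(A)\cap\R(C_k)$. Both ranges lie in $\R(C)$, so
\begin{equation}
\dim{\cal S}_k\geqslant r(A)+c_k-r(C).\label{35}
\end{equation}

If $i<j$, $y\in{\cal Y}_i$ and $v\in{\cal S}_j$, then $(Ay)^*A^\dag v=y^*v=0$. Thus ${\cal S}_1,\dots,{\cal S}_k$ are mutually orthogonal for the inner product that $A^\dag$ defines on $\R(A)$. Let the columns of $F_i$ be an orthonormal basis of ${\cal S}_i$ for this inner product. Then $Z=\sum_iF_iF_i^*$ belongs to $\LL$, and $Z\lem A$ by Lemma \ref{L21}(c). Therefore
$$
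\mu^-(A)\leqslant r(A)-\sum_{i=1}^k\dim{\cal S}_i .
$$
Inserting (\ref{34}) and (\ref{35}), we obtain
\begin{equation}
\mu^-(A)-s\leqslant(k-2)\nu,\label{36}
\end{equation}
and (\ref{31}) follows from (\ref{33}).

Using (\ref{35}) alone gives $\mu^-(A)\leqslant r(C)-c_k$. Since $kc_k\geqslant c-s=r(C)+\nu-s$, we get
$$
k(\mu^-(A)-s)\leqslant(k-1)(r(C)-s)-\nu\leqslant(k-1)(m-s)-\nu .
$$
Multiply this by $k-2$ and add (\ref{36}). The result is
$(k-1)^2(\mu^-(A)-s)\leqslant(k-1)(k-2)(m-s)$, which is (\ref{32}).
\end{proof}

For $k=2$, the theorem and (\ref{21}) give $\mu(A)=\muL(A)=\mu^-(A)$, so the formula of \cite{LT} computes all three. In contrast to (\ref{13}), it is not enough here that (\ref{12}) be solvable. Indeed, take $A=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, $B_1={\bf e}_1$ and $B_2={\bf e}_2$. Then $\muL(A)=1$, but the only diagonal solution of $ZA^{-1}Z=Z$ is $Z=0$, so $\mu^-(A)=2$.

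\begin{theorem}\label{T32}
Let $k\geqslant3$, $s\geqslant1$ and $d\geqslant0$ be integers, and put $\nu=s+d$ and $m=s+(k-1)\nu$. There exist $B_1,\dots,B_k\in\mathbb C^{m\times\nu}$ with $\delta=d$ and a positive definite $A\in\mathbb C^m_{\rm H}$ such that
$$
\mu(A)=\muL(A)=s,\qquad\mu^-(A)=(k-1)s+(k-2)d.
$$
For these matrices both {\rm(\ref{31})} and {\rm(\ref{32})} are equalities.
\end{theorem}

\begin{proof}
Partition $I_m=[\,B_0,B_1,\dots,B_{k-1}\,]$, where $B_0$ has $s$ columns and each other block has $\nu$ columns. Choose $\Gamma\in\mathbb C^{s\times\nu}$ of rank $s$ with no zero column, and set
$$
B_k=B_0\Gamma+B_1+\dots+B_{k-1}.
$$
Then $r[\,B_1,\dots,B_k\,]=m$, so $\delta=k\nu-m=d$. Define
\begin{gather*}
Y_1=\diag(1,2,\dots,\nu),\qquad Y_2=\dots=Y_{k-1}=I_\nu,\\
Y=\diag(I_s,Y_1,\dots,Y_{k-1}),\qquad A_0=Y^{-1}-B_k(B_k^*YB_k)^{-1}B_k^*.
\end{gather*}
The matrix $Y^{1/2}A_0Y^{1/2}$ is an orthogonal projector of rank $m-\nu$. Hence $A_0$ is nonnegative definite and
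$$
r(A_0)=m-\nu=(k-1)s+(k-2)d.
$$
Also $A_0YB_k=0$ and $A_0-B_0B_0^*\in\LL$.

We claim that
\begin{equation}
Z\in\LL,\quad0\leL Z\leL A_0\quad\Longrightarrow\quad Z=0.\label{37}
\end{equation}
Such a $Z=\sum_{i=1}^kB_iX_iB_i^*$ satisfies $ZYB_k=0$. With $T=-X_kB_k^*YB_k$, the block rows of this equation are
$$
\Gamma T=0,\qquad X_iY_i=T\quad(1\leqslant i<k).
$$
Both $T=X_2$ and $TY_1^{-1}=X_1$ are Hermitian. So $T$ commutes with $Y_1$ and is diagonal. As $\Gamma$ has no zero column, $T=0$. All $X_i$ then vanish, which proves (\ref{37}).

For $t>0$, the matrix $A_t=A_0+t\sum_{i=1}^kB_iB_i^*$ is positive definite. Moreover $A_t-B_0B_0^*\in\LL$, so $\muL(A_t)\leqslant s$. Suppose that $\mu^-(A_t)<r(A_0)$ along a sequence $t\to0$. The minimizers $Z_t\in\LL$ satisfy $0\leL Z_t\leL A_t$, so a subsequence converges. Its limit $Z\in\LL$ has $0\leL Z\leL A_0$ and $r(A_0-Z)<r(A_0)$, contrary to (\ref{37}).

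Thus, for $A=A_t$ with $t$ small enough, (\ref{31}) gives
$$
(k-1)s+(k-2)d\leqslant\mu^-(A)\leqslant(k-1)\mu(A)+(k-2)d.
$$
Since $\mu(A)\leqslant\muL(A)\leqslant s$, equality holds throughout.
\end{proof}

\section{Minimal ranks for a three-term expression}

From now on $k=3$, $m=2n$ and
\begin{equation}
B_1=\begin{bmatrix}I_n\\0\end{bmatrix},\qquad B_2=\begin{bmatrix}0\\I_n\end{bmatrix},\qquad B_3=\begin{bmatrix}I_n\\I_n\end{bmatrix}.\label{41}
\end{equation}
Partition each $Z\in\mathbb C^{2n}_{\rm H}$ into $n\times n$ blocks, and put $\Phi(Z)=Z_{21}-Z_{12}$. Then $\LL=\{Z\mid\Phi(Z)=0\}$ is the space of Hermitian $2\times2$ block Hankel matrices.

\begin{theorem}\label{T41}
Let $B_1,B_2,B_3$ be as in {\rm(\ref{41})} and let $A\in\mathbb C^{2n}_{\rm H}$.
\begin{enumerate}
\item[{\rm(a)}] Inequality {\rm(\ref{12})} is solvable, and
$$
\mu(A)=\muL(A)=\max\{\,i_+({\rm i}\Phi(A)),\ i_-({\rm i}\Phi(A))\,\}.
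$$
\item[{\rm(b)}] If $A$ is positive definite, then $\mu^-(A)=\mu^+(A)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $c$ be the stated maximum and $E_\pm=B_1\pm{\rm i}B_2$. Every Hermitian $R$ satisfies
$$
2{\rm i}\Phi(R)=E_-^*RE_--E_+^*RE_+ .
$$
Hence $i_\pm({\rm i}\Phi(R))\leqslant i_+(R)+i_-(R)=r(R)$, and so $\mu(A)\geqslant c$. Conversely, write $2{\rm i}\Phi(A)=G_-G_-^*-G_+G_+^*$ with $G_\pm\in\mathbb C^{n\times c}$. As $[\,E_+,E_-\,]$ is nonsingular, there is an $F$ with $E_\pm^*F=G_\pm$. Then $A-FF^*\in\LL$, so $\muL(A)\leqslant c$.

(b) Applying Lemma \ref{L21}(c) to an $A^{-1}$-orthonormal basis of $\R(B_1)$ shows $\mu^-(A)\leqslant n$. Hence $c=\mu^+(A)$ is at most $n$. The case $c=0$ is trivial, so let $c\geqslant1$. We claim that for every $F\in\mathbb C^{2n\times c}$ with $F^*A^{-1}F\leL I_c$ there is an $\widetilde F\in\mathbb C^{2n\times c}$ with
\begin{equation}
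\widetilde F^*A^{-1}\widetilde F=I_c,\qquad\Phi(\widetilde F\widetilde F^*)=\Phi(FF^*).\label{42}
\end{equation}

Let $F_1$ and $F_2$ be the upper and lower halves of $F$, so that $\Phi(FF^*)=F_2F_1^*-F_1F_2^*$. The first equation in (\ref{42}) defines a compact set, so it suffices to prove the claim for a dense set of $F$. Since $c\leqslant n$, we may assume that $r(F_1)=c$ and that $I_c-F^*A^{-1}F$ is positive definite.

Put $G=B_2F_1$ and $\widetilde F=F+GK$ with $K$ Hermitian. This replaces $F_2$ by $F_2+F_1K$, so the second equation in (\ref{42}) holds for every such $K$. The first becomes
$$
K(G^*A^{-1}G)K+K(G^*A^{-1}F)+(G^*A^{-1}F)^*K=I_c-F^*A^{-1}F,
$$
which is solvable by Lemma \ref{L22}. The claim follows.

Now choose $F\in\mathbb C^{2n\times c}$ with $FF^*\leL A$ and $A-FF^*\in\LL$. Then $F^*A^{-1}F\leL I_c$. By (\ref{42}) and Lemma \ref{L21}(c), $Z=A-\widetilde F\widetilde F^*$ lies in $\LL$ and satisfies $Z\lem A$. Hence $\mu^-(A)\leqslant c$, and (\ref{21}) gives equality.
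\end{proof}

For singular $A$, the solutions of (\ref{11}) can encode an arbitrary graph.

\begin{theorem}\label{T42}
Let $B_1,B_2,B_3$ be as in {\rm(\ref{41})}, and let $G$ be the adjacency matrix of a simple graph on $\{1,\dots,n\}$. Put
$$
D=\diag(1,\dots,n),\qquad W=\begin{bmatrix}I_n\\D\end{bmatrix},\qquad A=W(nI_n+G)^{-1}W^*.
$$
Then $A$ is nonnegative definite, and the matrices $Z\in\LL$ with $Z\lem A$ are exactly
$$
Z=\frac1n\sum_{i\in S}W{\bf e}_i{\bf e}_i^*W^*,\qquad S\text{ an independent set of the graph}.
$$
In particular, their maximal rank is the independence number.
\end{theorem}

\begin{proof}
The matrix $nI_n+G$ is positive definite by diagonal dominance. If $Z\lem A$, then $\R(Z)\subseteq\R(W)$, so $Z=WTW^*$ with $T$ Hermitian. For such a $Z$ we have $\Phi(Z)=DT-TD$. Hence $Z\in\LL$ exactly when $T=\diag(t_1,\dots,t_n)$. Since $W$ has full column rank, $Z\lem A$ is equivalent to $T\lem(nI_n+G)^{-1}$, that is, to $T(nI_n+G)T=T$. This says that $nt_i^2=t_i$ for all $i$ and $t_it_j=0$ for all edges $ij$.
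\end{proof}

Approximating the independence number within a factor $n^{1-\gamma}$ is NP-hard for each fixed $0<\gamma<1$ \cite{Z}. The same therefore holds for the maximal rank of the left-hand side of (\ref{11}). In these examples, however, $A$ is singular and $\muL(A)$ may be large. The next section shows that the problem remains hard without either feature.

\section{NP-hardness for positive definite $A$ with $\muL(A)=1$}

\begin{theorem}\label{T51}
Fix $0<\gamma<1$, and let $B_1,B_2,B_3$ be as in {\rm(\ref{41})}. Given a rational positive definite matrix $A$ of order $m=2n$ with $\mu(A)=\muL(A)=1$, it is NP-hard to compute $\mu^-(A)$ within an additive error $m^{1-\gamma}$.
\end{theorem}

We reduce from the NP-complete problem {\sc Partition} \cite{GJ}. Its input consists of positive integers $a_1,\dots,a_N$, where we may assume $N\geqslant3$. The instance is \emph{solvable} if $\sum_j\sigma_ja_j=0$ for some signs $\sigma_j\in\{1,-1\}$.

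Goldreich, Rubinfeld and Sudan \cite{GRS} encoded subset sums by offering a polynomial a choice between two values at each of several points. We borrow this idea. Our data prescribe only one value at each node, so the choice has to come from nonnegative definiteness. One pair of very close nodes will confine a value to an interval, and a second pair will exclude the middle of that interval.

\medskip
\noindent{\bf The data.} Consider the real functions
\begin{equation}
g(x)=\kappa-\sum_{p=1}^{N-2}\frac{\rho_p}{x+p},\qquad\kappa,\rho_p\in\mathbb R.\label{51}
\end{equation}
They are the quotients of polynomials of degree at most $N-2$ by $\prod_p(x+p)$. By Lagrange interpolation, real numbers $y_1,\dots,y_N$ are the values $g(1),\dots,g(N)$ of such a function if and only if
\begin{equation}
\sum_{j=1}^N\lambda_jy_j=0,\qquad\text{where}\quad\lambda_j=\frac{\prod_{p=1}^{N-2}(j+p)}{\prod_{l\ne j}(j-l)}\ne0.\label{52}
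\end{equation}
The function is then unique. In particular, $\sum_j\lambda_j=0$. Set
$$
b_j=\frac{a_j}{|\lambda_j|},\qquad\tau=\frac1{4(a_1+\dots+a_N)},\qquad T=N^{\lceil4/\gamma\rceil}.
$$
By inverting the interpolation system, we compute in polynomial time an integer $M$ such that $|g(j)|\leqslant b_j$ for all $j$ implies $|\rho_p|\leqslant M-1$ for all $p$. Put
$$
v_j=-\sum_{p=1}^{N-2}\frac M{j+p},\qquad\text{so that}\quad\sum_j\lambda_jv_j=0.
$$

Let $\ep>0$ be a small rational number. For each $t=1,\dots,T$, the $t$th \emph{copy} consists of the following nodes and values, where $o=t/\ep$, $1\leqslant p\leqslant N-2$ and $1\leqslant j\leqslant N$:
$$
\begin{array}{l|l|l}
&\text{node}&\text{value}\\\hline
\text{pole node}&o-p&\infty\\\hline
\text{outer pair at site }j&o+j&v_j+(1+\tau)b_j\\
&o+j+\ep^2&v_j-(1+\tau)b_j\\\hline
\text{inner pair at site }j&o+j+\ep&v_j-(1-\tau)b_j\\
&o+j+\ep+\ep^2&v_j+(1-\tau)b_j
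\end{array}
$$
Altogether there are $n=T(5N-2)$ nodes $d_i$ with values $w_i$. Let $\alpha,\beta,D,\Lambda$ be the associated objects from Section 2, and put
$$
c=T(3N-2).
$$

In this section, $O(x)$ denotes a number or matrix of norm at most $2^qx$, where $q$ is bounded by a polynomial in the input length. The polynomial may depend on $\gamma$, but not on $\ep$ or on any matrix $P$ or $Z$ considered below. For example, $n$, $M$, $v_j$, $b_j^{\pm1}$, $\lambda_j^{\pm1}$ and $\tau^{-1}$ are all $O(1)$. The proofs impose a fixed number of conditions of the form $O(\ep)<1$. We can therefore meet all of them with $\ep$ a power of $1/2$ having polynomially many digits, and we fix such an $\ep$.

By (\ref{22}), the off-diagonal entries of $\Lambda$ satisfy
\begin{equation}
\Lambda_{il}=\begin{cases}
-2(1+\tau)b_j\ep^{-2}&\text{within an outer pair at site }j,\\
\phantom{-}2(1-\tau)b_j\ep^{-2}&\text{within an inner pair at site }j,\\
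O(\ep^{-1})&\text{between the two pairs at one site of one copy},\\
O(1)&\text{elsewhere within one copy},\\
O(\ep)&\text{between different copies}.
\end{cases}\label{53}
\end{equation}

\begin{lemma}\label{L52}
If the instance is solvable, then a real rational Pick function of degree $c$ interpolates the data. Moreover, there is a nonnegative definite $P=O(\ep^{-2})$ with $r(P)\leqslant c$ that agrees with $\Lambda$ off the diagonal.
\end{lemma}

\begin{proof}
Let $\sum_j\sigma_ja_j=0$ and put $y_j=v_j+\sigma_ja_j/\lambda_j$, so that $|y_j-v_j|=b_j$. By (\ref{52}) and the choice of $M$, some function (\ref{51}) with $1\leqslant\rho_p\leqslant2M$ takes the values $y_j$. Using its coefficients, define
$$
\widehat g(x)=\kappa-\sum_{t=1}^T\sum_{p=1}^{N-2}\frac{\rho_p}{x-t/\ep+p}.
$$
Then $\widehat g(d_i)=y_j+O(\ep)$ for each node $d_i$ at site $j$ of any copy. We correct these values by adding one pole for each pair.

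Give each such node a variable $\xi_i$, and let $\xi$ range over the box
\begin{equation}
|\xi_i-(w_i-y_j)|\leqslant\tau b_j/2.\label{54}
\end{equation}
Since $|w_i-y_j|\geqslant\tau b_j$, we have $\xi_i^{\pm1}=O(1)$ on the box. Consider a pair $\omega=\{i,i'\}$ with $d_{i'}=d_i+\ep^2$. If it is outer, then $\xi_i>0>\xi_{i'}$. If it is inner, then $\xi_i$ and $\xi_{i'}$ have the same sign, and $\xi_{i'}-\xi_i\geqslant(2-3\tau)b_j$. In both cases
$$
s_\omega=\xi_i^{-1}-\xi_{i'}^{-1}>0,\qquad s_\omega^{\pm1}=O(1).
$$
Define
$$
\rho_\omega=\frac{\ep^2}{s_\omega}>0,\qquad\pi_\omega=d_i+\frac{\rho_\omega}{\xi_i},\qquad\psi_\omega(x)=\frac{\rho_\omega}{\pi_\omega-x}.
$$
Then $\psi_\omega(d_i)=\xi_i$ and $\psi_\omega(d_{i'})=\xi_{i'}$. As $\pi_\omega=d_i+O(\ep^2)$, every node outside $\omega$ is at distance at least $\ep/2$ from $\pi_\omega$, and $\psi_\omega=O(\ep)$ there.

It follows that the continuous map $\xi\mapsto\xi'$ given by
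$$
\xi_i'=w_i-\widehat g(d_i)-\sum_{\omega\not\ni i}\psi_\omega(d_i)=w_i-y_j+O(\ep)
$$
sends the box (\ref{54}) into itself. By Brouwer's theorem it has a fixed point. At that point, $f=\widehat g+\sum_\omega\psi_\omega$ takes all the prescribed values, including $\infty$ at the pole nodes. It has the form (\ref{24}) with $\rho_0=0$ and $T(N-2)+2NT=c$ distinct poles.

Finally, $\psi_\omega'=\psi_\omega^2/\rho_\omega$ gives $f'(d_i)=O(\ep^{-2})$ whenever $w_i$ is finite, and $1/\rho_p\leqslant1$. Lemma \ref{L23} now supplies $P$.
\end{proof}

\begin{lemma}\label{L53}
If the instance is not solvable, then every nonnegative definite $P\in\mathbb C^n_{\rm H}$ with $|P_{il}-\Lambda_{il}|\leqslant\ep$ for all $i\ne l$ has $r(P)\geqslant c+T$.
\end{lemma}

\begin{proof}
\emph{Step 1: elimination within each pair.}
Write a pair as $\omega=\{u,u'\}$ with $P_{uu}\geqslant P_{u'u'}$, and call $u$ its pivot. Nonnegative definiteness gives $P_{uu}\geqslant|P_{uu'}|$, so $P_{uu}^{-1}=O(\ep^2)$ by (\ref{53}). Put
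$$
z_\omega={\bf e}_{u'}-\frac{P_{uu'}}{P_{uu}}\,{\bf e}_u,\qquad\theta_\omega=\frac{{\rm Re}\,P_{uu'}}{P_{uu}}.
$$
Then
\begin{equation}
{\bf e}_u^*Pz_\omega=0,\qquad z_\omega={\bf e}_{u'}-(\theta_\omega+O(\ep^3))\,{\bf e}_u.\label{55}
\end{equation}
By (\ref{53}), $\theta_\omega\in[-1,0]$ for outer pairs and $\theta_\omega\in[0,1]$ for inner pairs. Set
$$
\alpha_\omega=w_{u'}-\theta_\omega w_u,\qquad\beta_\omega=1-\theta_\omega .
$$
Thus $\beta_\omega\in[1,2]$ for outer pairs and $\beta_\omega\in[0,1]$ for inner pairs.

\smallskip
\emph{Step 2: selection of one pair in each copy.}
Fix a copy. For the outer pair $\omega$ at site $j$, put $y_j=\alpha_\omega/\beta_\omega$. This is a convex combination of the two values of that pair, so
\begin{equation}
|y_j-v_j|\leqslant(1+\tau)b_j.\label{56}
\end{equation}
Let $S=\sum_j\lambda_jy_j=\sum_j\lambda_j(y_j-v_j)$. For either pair $\omega$ at site $j$, define
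$$
\Delta_\omega=\sum_{l\ne j}\lambda_l(\beta_\omega y_l-\alpha_\omega)=\beta_\omega S+\lambda_j(\alpha_\omega-\beta_\omega y_j).
$$
We claim that some pair of the copy has $|\Delta_\omega|\geqslant\tau/2$.

If $|S|\geqslant\tau/2$, any outer pair will do. Suppose that $|S|<\tau/2$. Assume first that $|y_j-v_j|>(1-2\tau)b_j$ for every $j$, and let $\sigma_j$ be the sign of $\lambda_j(y_j-v_j)$. By (\ref{56}), $\lambda_j(y_j-v_j)$ is within $2\tau a_j$ of $\sigma_ja_j$. Hence
$$
\Big|\sum_j\sigma_ja_j\Big|\leqslant|S|+\tfrac12<1.
$$
The sum is an integer, so the instance is solvable, a contradiction.

Therefore $|y_j-v_j|\leqslant(1-2\tau)b_j$ for some $j$. For the inner pair $\omega$ at that site, $w_u-y_j$ and $w_{u'}-y_j$ have opposite signs and moduli at least $\tau b_j$. Since $\theta_\omega\geqslant0$,
$$
|\alpha_\omega-\beta_\omega y_j|=|(w_{u'}-y_j)-\theta_\omega(w_u-y_j)|\geqslant\tau b_j.
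$$
So $|\Delta_\omega|\geqslant\tau a_j-\tau/2\geqslant\tau/2$, as claimed. Select one such pair in each copy, and call its site the selected site.

\smallskip
\emph{Step 3: a nonsingular matrix for each copy.}
Let $\omega$ be the selected pair of copy $t$, at site $j$. Let $K_t$ be the square matrix of order $N-1$ with columns
$$
\Big[\ \frac1{l+1},\ \dots,\ \frac1{l+N-2},\ \frac{\beta_\omega y_l-\alpha_\omega}{l-j}\ \Big]^{\rm T},\qquad l\in\{1,\dots,N\}\setminus\{j\}.
$$
Each function $(x-j)/(x+p)$ has the form (\ref{51}). By (\ref{52}), the combination of these columns with coefficients $\lambda_l(l-j)$ is $[\,0,\dots,0,\Delta_\omega\,]^{\rm T}$. Hence, for any $l_0\ne j$,
$$
|\det K_t|=\frac{|\Delta_\omega|}{|\lambda_{l_0}(l_0-j)|}\ \Big|\det\Big[\frac1{l+p}\Big]_{1\leqslant p\leqslant N-2,\ l\ne j,l_0}\Big|.
$$
The last factor is a Cauchy determinant, and so is a nonzero rational number with polynomially many digits. Since $K_t=O(1)$, Cramer's rule gives $K_t^{-1}=O(1)$.

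Multiply column $l$ of $K_t$ by the number $\beta_{\omega'}\in[1,2]$, where $\omega'$ is the outer pair at site $l$. The resulting matrix $\widetilde K_t$ also has $\widetilde K_t^{-1}=O(1)$.

\smallskip
\emph{Step 4: the rank of $P$.}
Form three matrices with the following columns, listed copy by copy:
\begin{itemize}
\item $U$: the vectors ${\bf e}_u$ of all $2NT$ pivots;
\item $V_1$: the unit vectors of the pole nodes, followed by $z_\omega$ for the selected pair;
\item $V_2$: the vectors $z_\omega$ of the outer pairs at the unselected sites.
\end{itemize}
Both $V_1$ and $V_2$ have $T(N-1)$ columns. Thus
$$
Q=\begin{bmatrix}U^*PU&U^*PV_2\\V_1^*PU&V_1^*PV_2\end{bmatrix}
$$
is square of order $c+T$, and $r(Q)\leqslant r(P)$. It remains to show that $Q$ is nonsingular.

The columns of $V_1$ and those of $V_2$ have disjoint supports, so $V_1^*PV_2$ involves no diagonal entry of $P$. From (\ref{22}), (\ref{53}) and (\ref{55}),
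\begin{equation}
V_1^*PV_2=\diag(\widetilde K_1,\dots,\widetilde K_T)+O(\ep).\label{57}
\end{equation}
Let $\Omega$ be the diagonal part of $U^*PU$. We have $\Omega^{-1}=O(\ep^2)$ and $U^*PU-\Omega=O(\ep^{-1})$. The Neumann series shows that $U^*PU$ is nonsingular, with
$$
(U^*PU)^{-1}=\Omega^{-1}+O(\ep^3).
$$

By (\ref{53}) and the first equation in (\ref{55}), both $V_1^*PU$ and $U^*PV_2$ are $O(\ep^{-1})$. More precisely, the column of $V_1^*PU$ belonging to a pivot at an unselected site is $O(1)$. Likewise, the row of $U^*PV_2$ belonging to a pivot at a selected site is $O(1)$. Each pivot therefore contributes $O(\ep)$ to $V_1^*PU\,\Omega^{-1}U^*PV_2$, and
$$
V_1^*PU(U^*PU)^{-1}U^*PV_2=O(\ep)+O(\ep^{-1}\cdot\ep^3\cdot\ep^{-1})=O(\ep).
$$
By (\ref{57}), the Schur complement of $U^*PU$ in $Q$ is $\diag(\widetilde K_1,\dots,\widetilde K_T)+O(\ep)$. It is nonsingular by Step 3, and hence so is $Q$.
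\end{proof}

\noindent{\bf Proof of Theorem \ref{T51}}\ \,Define
$$
H=\Lambda+\ep^{-3}I_n,\qquad W=\begin{bmatrix}I_n\\D\end{bmatrix},\qquad A=WHW^*+\ep^{13}I_{2n}.
$$
The matrix $A$ is rational and can be computed in polynomial time. Since $\Lambda=O(\ep^{-2})$, both $H$ and $A$ are positive definite. By (\ref{23}),
$$
\Phi(A)=D\Lambda-\Lambda D=\alpha\beta^*-\beta\alpha^*.
$$
This is a real skew-symmetric matrix of rank two, so $\mu(A)=\muL(A)=1$ by Theorem \ref{T41}(a).

Suppose that the instance is solvable, and take $P$ from Lemma \ref{L52}. Then $H-P$ is diagonal with positive diagonal entries. Therefore
$$
Z=A-WPW^*=W(H-P)W^*+\ep^{13}I_{2n}
$$
belongs to $\LL$ and satisfies $0\leL Z\leL A$. Theorem \ref{T41}(b) gives $\mu^-(A)=\mu^+(A)\leqslant c$.

Suppose that the instance is not solvable. Take any $Z\in\LL$ with $Z\lem A$, and put $R=A-Z$ and $P=R_{11}$. Then $0\leL R\leL A$ and $\Phi(R)=\Phi(A)$. The matrix $E=[\,-D,\,I_n\,]$ satisfies $EW=0$ and $E=O(\ep^{-1})$. Hence
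$$
\|ERE^*\|\leqslant\|EAE^*\|=O(\ep^{11}),\qquad\|P\|\leqslant\|A_{11}\|=O(\ep^{-3}).
$$
The Cauchy--Schwarz inequality now gives
$$
\|R_{21}-DP\|=\|ERB_1\|\leqslant\|ERE^*\|^{1/2}\,\|P\|^{1/2}=O(\ep^4).
$$
Consequently
$$
DP-PD=\Phi(R)+O(\ep^4)=D\Lambda-\Lambda D+O(\ep^4).
$$
Distinct nodes are at least $\ep^2$ apart, so $|P_{il}-\Lambda_{il}|=O(\ep^2)\leqslant\ep$ for $i\ne l$. Lemma \ref{L53} yields $r(R)\geqslant r(P)\geqslant c+T$. Thus $\mu^-(A)\geqslant c+T$.

Finally, write $e=\lceil4/\gamma\rceil$. Then $m\leqslant10N^{e+1}$, and
$$
2m^{1-\gamma}\leqslant20N^{(e+1)(1-\gamma)}\leqslant20N^{e-3}<N^e=T.
$$
An estimate of $\mu^-(A)$ within $\pm m^{1-\gamma}$ therefore decides the instance.\qquad$\Box$

\medskip
The same data apply to a problem in function theory. Any unimodular values at $n$ distinct points of the unit circle are taken by a finite Blaschke product of degree at most $n-1$ \cite{JR}. The least possible degree was studied by Semmler and Wegert \cite{SW}.

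\begin{corollary}
Fix $0<\gamma<1$. Given $n$ distinct nodes and $n$ values on the unit circle, all with rational real and imaginary parts, it is NP-hard to find the least degree of an interpolating finite Blaschke product, even within an additive error $n^{1-\gamma}$.
\end{corollary}

\begin{proof}
Apply the Cayley transform $x\mapsto(x-{\rm i})/(x+{\rm i})$ to the nodes $d_i$ and the values $w_i$. It identifies the nonconstant functions (\ref{24}) with the nonconstant finite Blaschke products, and it preserves degrees. If the instance is solvable, the least degree is at most $c$ by Lemma \ref{L52}. Otherwise it is at least $c+T$ by Lemmas \ref{L23} and \ref{L53}. Since $T>2n^{1-\gamma}$, the assertion follows.
\end{proof}

The entries constructed in this section have polynomially many digits, but not polynomially bounded size. Theorem \ref{T51} therefore does not assert NP-hardness in the strong sense. We do not know whether that stronger statement holds when $\muL(A)=1$.

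\end{document}
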